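# A Contraction Dichotomy for Primal-Dual Langevin Dynamics in Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the diffusion model of a federated primal-dual algorithm in which $N$ clients with non-convex, heterogeneous losses run Langevin dynamics on a fast time scale $\epsilon$. We determine how its Wasserstein contraction rate depends jointly on $N$ and $\epsilon$. The answer is decided by the value function of the algorithm's min-max objective, assumed confining with non-degenerate critical points. If this function has one local minimizer, the rate is bounded below independently of $N$ and $\epsilon$, even when there are saddle points, and the mixing time is $O(\log(N/\epsilon))$. If it has several, mixing takes time $\exp(\Theta(N/\epsilon))$. These results hold for all $N$ and all $\epsilon$ below a threshold independent of $N$. The penalty $\gamma$ and dual rate $\gamma_1$ need only satisfy $L^2<\gamma\min\{\gamma,\gamma_1\}$, where $L$ is the smoothness constant, and this condition is sharp.

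## 1 INTRODUCTION

Federated learning fits one model to data held by $N$ clients. Primal-dual methods such as FedPD (Zhang et al., 2020) give each client a dual variable that offsets the difference between its loss and the average loss. Anonymous (n.d.), called *the source paper* below, proposed solving the local subproblems by Langevin sampling. It models the algorithm by a stochastic differential equation (SDE). Its main result (Theorems 5.2 and 7.5 there) asserts exponential contraction of a weighted Wasserstein distance. That result leaves three issues open. We prefix its equation numbers by S.

The first is the number of clients. Conditions S50 and S51 require each loss to be both dissipative and bounded, which is impossible, so we discard S51. The remaining conditions S48–S50, S62 and S111 imply $16\gamma/45\le L<\gamma/\sqrt N$. They allow at most seven clients.

The second is heterogeneity. Every client's loss must be confining, although the purpose of pooling data is that only the average need be.

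The third is the size of the rate. The formula S121 is of order $1/\epsilon$ when its auxiliary weights are fixed. We show that with several wells the rate must instead vanish exponentially in $N/\epsilon$.

Several lines of work bear on these issues. The source paper adapts the coupling of Eberle et al. (2019). Monmarché (2026) extends such couplings to degenerate diffusions whose drift contracts both the noiseless coordinates and large distances. Burger et al. (2024) and Tzikas et al. (2024) analyze primal-dual samplers under convexity. Huang et al. (2025) obtain rates uniform in $N$ for non-equilibrium kinetic particles under partial dissipativity.

The closest precedents for a sharp criterion concern reversible mean-field systems. Bauerschmidt et al. (2025) derive a uniform log-Sobolev inequality from a Polyak–Łojasiewicz inequality for a coarse-grained free energy, which excludes saddles. Monmarché (2025a;b) estimates exit times from wells and saddles. For spin models, fast or slow mixing according to the minima of the free energy is known (Levin et al., 2010; Jonasson, 2026). These results rest on an explicit Gibbs measure. Our process is non-reversible and degenerate, its clients are not exchangeable, and no formula for its invariant law is available.

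Our contributions are as follows.

- We prove that the rate is bounded below uniformly in $N$ and $\epsilon$ when the min-max value has one local minimizer, and that mixing is exponentially slow in $N/\epsilon$ otherwise (Theorem 5.2). Individual losses may be concave. The parameter condition is sharp (Proposition 6.3).
- We prove contraction with prefactor one, in a metric with uniform bounds, exactly when there is a single critical point. The rate is then dimension-free (Theorem 5.3).
- For individually dissipative losses, as in the source paper, we remove all constraints linking $N,L,\gamma,\gamma_1,\epsilon$ and obtain the optimal worst-case order of the exponent (Theorem 5.4).

Like the source theorem, these results concern continuous time. The threshold on $\epsilon$ may depend on the dimension, and we do not identify the constant in $\exp(\Theta(N/\epsilon))$.

## 2 PRELIMINARIES

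### 2.1 The augmented Lagrangian dynamics

Let $F_1,\dots,F_N:\mathbb R^M\to\mathbb R$ have $L$-Lipschitz gradients. With independent Brownian motions $B_i$, the SDE S39–S41 is

$$
\begin{aligned}
dx_i&=-\epsilon^{-1}[\nabla F_i(x_i)+\gamma(x_i-x_0)+\lambda_i]\,dt+\sqrt{\beta/\epsilon}\,dB_i,\\
d\lambda_i&=\gamma_1(x_i-x_0)\,dt,\qquad dx_0=\Big[\frac1N\sum_i(x_i+\lambda_i/\gamma)-x_0\Big]dt .
\end{aligned}
$$

Put $f_i=F_i/\gamma$, $y_i=\lambda_i/\gamma$, $z=x_0$, $u_i=z-y_i$, and

$$
\ell=\frac L\gamma,\quad a=\frac{\gamma_1}\gamma,\quad \tau=\frac\beta{2\gamma},\quad \delta=\frac\epsilon\gamma,\quad \theta=\frac\delta N=\frac{\epsilon}{\gamma N}.
$$

For families indexed by the clients, a bar denotes the average, $\langle x,x'\rangle=N^{-1}\sum_i x_i\cdot x_i'$ and $|x|^2=\langle x,x\rangle$. A single vector is identified with the constant family. We write $\nabla f(x)$ for the family $(\nabla f_i(x_i))_i$. The system becomes

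$$
\begin{aligned}
dx_i&=-\delta^{-1}[\nabla f_i(x_i)+x_i-u_i]\,dt+\sqrt{2\tau/\delta}\,dB_i,\\
\dot y_i&=a(x_i-z),\qquad \dot z=\bar x+\bar y-z .
\end{aligned}\tag{1}
$$

For $w=(x,y,z)$ set

$$
\|w\|^2=\delta|x|^2+a^{-1}|y|^2+|z|^2,\qquad \Pi w=(0,y,z).
$$

Closed balls in this norm are written $\mathbb B(w,r)$. The solution from $w$ is $X_t(w)$, with the same noise for all $w$, and $P_t$ is the transition kernel.

### 2.2 Local Langevin dynamics

Suppose $\alpha:=1-\ell>0$. Two solutions of the first equation in (1), with the same noise and inputs $u_i,u_i'$, satisfy

$$
|x_i-x_i'|(t)\le e^{-\alpha t/\delta}|x_i-x_i'|(0)+\frac1\delta\int_0^te^{-\alpha(t-s)/\delta}|u_i-u_i'|\,ds\tag{2}
$$

by strong convexity. Shifting $B_i$ by $h_i$ amounts to adding $\sqrt{2\tau\delta}\,\dot h_i$ to the input.

For a constant input $u$, the invariant law is $\pi_{i,u}\propto\exp(-[f_i(x)+|x-u|^2/2]/\tau)$. Let $m_i(u)$ be its mean and let $A_i=I+\nabla^2f_i$, defined almost everywhere. The Cramér–Rao and Brascamp–Lieb inequalities give

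$$
\frac I{1+\ell}\preceq(\mathbb E_{\pi_{i,u}}A_i)^{-1}\preceq\nabla m_i(u)=\frac{\operatorname{Cov}\pi_{i,u}}\tau\preceq\mathbb E_{\pi_{i,u}}A_i^{-1}\preceq\frac I{1-\ell}.\tag{3}
$$

We also use Gaussian concentration (Bogachev, 1998). Call a functional $G$ of $B$ *$\Lambda$-Lipschitz* if $|G(B+h)-G(B)|^2\le\Lambda^2\sum_i\int|\dot h_i|^2$ for all Cameron–Martin shifts $h$. Then

$$
\operatorname{Var}G\le\Lambda^2,\qquad \mathbb P(G\ge\mathbb EG+r)\le e^{-r^2/(2\Lambda^2)}.\tag{4}
$$

## 3 PROBLEM FORMULATION

### 3.1 The value of the min-max objective

Take the source paper's objective at the temperature of (1) and optimize out the dual variables. Up to sign and scale, this gives

$$
\varphi=\frac1N\sum_i\varphi_i,\qquad \varphi_i(z)=\max_y\Big\{-\tau\log\int e^{-[f_i(x)+y\cdot(x-z)+|x-z|^2/2]/\tau}dx\Big\}.
$$

This function plays the role of a coarse-grained free energy. It does not depend on $\epsilon$.

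**Lemma 3.1.** *Let $\ell<1$. Then $p=m_i(u)$ if and only if $u=p+\nabla\varphi_i(p)$. Moreover $\|\nabla^2\varphi_i\|\le\ell$, the Hessian $\nabla^2\varphi_i$ is Lipschitz with a constant depending only on $\ell,\tau$, and $|\nabla\varphi_i-\nabla f_i|\le\ell\sqrt{\tau M/\alpha}$.*

*Proof.* Let $\psi_i(u)=\tau\log\int e^{[u\cdot x-f_i(x)-|x|^2/2]/\tau}dx$. Then $\nabla\psi_i=m_i$, and $\varphi_i+|\cdot|^2/2$ is the Legendre transform of $\psi_i$. This gives the first claim and $\nabla^2\varphi_i(p)=\nabla m_i(u)^{-1}-I$. The Hessian bound follows from (3).

The tensor $\tau^2\nabla^2m_i$ consists of third central moments. The Poincaré inequality, with constant $\tau/\alpha$, bounds its norm by $2(\tau/\alpha)^{3/2}$. This gives the Lipschitz bound. Finally, integration by parts gives $\nabla\varphi_i(p)=\int\nabla f_i\,d\pi_{i,u}$, so the last claim follows from (3). □

### 3.2 Assumptions and the contraction problem

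**Assumption A1.** $L^2<\gamma\min\{\gamma,\gamma_1\}$, that is, $\ell^2<\min\{1,a\}$.

**Assumption A2.** The function $\varphi$ is bounded below, its set $\mathcal Z$ of critical points is finite, and $|\nabla\varphi(z)|\ge\mu\operatorname{dist}(z,\mathcal Z)$ for some $\mu>0$.

Call $F$ *dissipative* if $x\cdot\nabla F(x)\ge|x|^2/L_0-L_0$ for some $L_0>0$. If the average loss is dissipative, then so is $\varphi$ by Lemma 3.1. In that case A2 says only that the critical points of $\varphi$ are non-degenerate.

Let $D=\operatorname{diam}\mathcal Z$. Unless stated otherwise, **all constants depend only on $\ell,a,\tau,M,\mu$ and on upper bounds for $|\mathcal Z|$ and $D$.** They never depend on $N$ or $\delta$. A subscript $T$ allows dependence on a time $T$.

By A2, the eigenvalues of $\nabla^2\varphi$ at a critical point have modulus at least $\mu$. By Lemma 3.1, $\mu<1$ and distinct critical points are at least $c$ apart. We call a critical point a *saddle* if it is not a local minimizer. Each $z^*\in\mathcal Z$ defines an *equilibrium* $v=(0,(-\nabla\varphi_i(z^*))_i,z^*)$. Let $\mathcal E$ be the set of equilibria, and let $o\in\mathcal E$ correspond to a global minimizer.

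Write $\mathcal W_\rho$ for the optimal transport cost associated with

$$
\rho(w,w')=\min\{1,\|w-w'\|\}\,(1+\|w-o\|^2+\|w'-o\|^2).
$$

Note that $\rho(w,w')\ge\|w-w'\|$.

**Definition 3.2.** A pair $(K,\kappa)$ of positive numbers is *admissible* if

$$
\mathcal W_\rho(\nu P_t,\nu'P_t)\le Ke^{-\kappa t}\,\mathcal W_\rho(\nu,\nu')\quad\text{for all }t\ge0\text{ and all laws }\nu,\nu'.
$$

For fixed parameters, the source paper's semimetric is equivalent to $\rho$. Its formulation absorbs $K$ into the semimetric, whereas we track $K$.

The dynamics is unchanged if we add linear terms with zero average to the $f_i$ and shift the $y_i$ accordingly. After also translating space, we may assume in the proofs that

$$
o=0,\qquad\nabla\varphi_i(0)=0,\qquad\varphi(0)=0.
$$

Then $m_i(0)=0$ and $|\nabla f_i(0)|\le C$. Since $\varphi\ge0$ is $1$-smooth, we have $\varphi\ge|\nabla\varphi|^2/2$, and therefore

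$$
\tfrac12\mu^2(|z|-D)_+^2\le\varphi(z)\le\tfrac12|z|^2.\tag{5}
$$

## 4 A STUDY OF THE AVERAGED MIN-MAX FLOW

Replacing each $x_i$ by its local mean gives

$$
\dot y_i=a(p_i-z),\qquad\dot z=\bar p+\bar y-z,\qquad\text{where }\ p_i+\nabla\varphi_i(p_i)=z-y_i.\tag{6}
$$

Let $S_tw=(0,y(t),z(t))$ be the solution started from $\Pi w$. We construct an energy for this flow. As in the analysis of non-convex ADMM (Hong et al., 2016), dual motion is controlled by primal motion. A correction involving the averages lets us cover the whole range A1.

Fix $k>1$ with $\sigma:=k\ell^2/a<1$. Put $e=p-z$, $q=\bar e+\bar y$, $\hat z=z+2\sigma\bar e$, and

$$
\mathcal H=\frac1N\sum_i\varphi_i(p_i)+\langle y,e\rangle+\big(k+\tfrac12\big)|e|^2+\sigma\big(|\bar e|^2-2\bar e\cdot q\big).
$$

**Theorem 4.1.** *Let the $\varphi_i$ be any $C^2$ functions with $\|\nabla^2\varphi_i\|\le\ell$, where $\ell^2<\min\{1,a\}$. Then $(y,z)\mapsto(e,\hat z)$ is bi-Lipschitz, and along (6)*

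$$
\varphi(\hat z)+\tfrac\alpha2|e|^2\le\mathcal H\le\varphi(\hat z)+(k+1)|e|^2,\qquad\dot{\mathcal H}\le-c\,(|e|^2+|\nabla\varphi(\hat z)|^2).\tag{7}
$$

*The constants depend only on $\ell$ and $a$.*

*Proof.* Let $g_i=\nabla\varphi_i(p_i)$, so that $g=-y-e$ and $\dot z=q=-\bar g$. The change of variables is Lipschitz because $p_i$ is a $1/\alpha$-Lipschitz function of $z-y_i$. Its inverse is $z=\hat z-2\sigma\bar e$, $y_i=-e_i-\nabla\varphi_i(z+e_i)$, which is also Lipschitz.

Substitution gives

$$
\mathcal H=\frac1N\sum_i[\varphi_i(p_i)+g_i\cdot(\hat z-p_i)]+\big(k-\tfrac12\big)|e|^2+\sigma|\bar e|^2 .
$$

Now $|\hat z-p|^2=|e|^2-4\sigma(1-\sigma)|\bar e|^2\le|e|^2$. So the first term is within $\ell|e|^2/2$ of $\varphi(\hat z)$, which proves the two-sided bound. We also get $|q+\nabla\varphi(\hat z)|\le\ell|e|$.

The expression $N^{-1}\sum_i\varphi_i(p_i)+\langle y,e\rangle+|e|^2/2$ is stationary in $p$. Its time derivative is therefore $a|e|^2-|q|^2$. The inequality $|\dot g|\le\ell|\dot p|$ reads $|ae+\dot e|\le\ell|\dot e+q|$. Squaring it gives

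$$
k\tfrac d{dt}|e|^2\le-ka|e|^2+\sigma|q|^2+2\sigma\,\dot{\bar e}\cdot q .
$$

Since $\dot q=\dot{\bar e}+a\bar e$, we have $\frac d{dt}(|\bar e|^2-2\bar e\cdot q)=-2\dot{\bar e}\cdot q-2a|\bar e|^2$. Adding the three contributions yields

$$
\dot{\mathcal H}\le-(k-1)a|e|^2-(1-\sigma)|q|^2,
$$

and (7) follows. □

**Corollary 4.2.** *Assume A1 and A2.*

*(a) $\|S_tw\|\le Ce^{-ct}\|w\|+CD$.*

*(b) If $v\in\mathcal E$ corresponds to a local minimizer and $\|w-v\|\le c$, then $\|S_tw-v\|\le Ce^{-ct}\|w-v\|$.*

*(c) Given $T\ge1$ and $R,r>0$, there are $r_0>0$ and $n_0$ with the following property. Every finite sequence in $\mathbb B(0,R)$ with $\|w_{j+1}-S_Tw_j\|\le r_0$ has at most $n_0$ terms outside $\bigcup_{v\in\mathcal E}\mathbb B(v,r)$.*

*(d) For $v\in\mathcal E$, let $E_t$ be the derivative of $S_t$ at $v$. There is a quadratic form $Q$ with $|Q(\Delta)|\le C\|\Delta\|^2$ and*

$$
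Q(E_T\Delta)\le Q(\Delta)-c(\|\Delta\|^2+\|E_T\Delta\|^2)\qquad\text{for all }T\ge1.\tag{8}
$$

*At a saddle, $Q(\Delta^\circ)\le-c$ for some unit vector $\Delta^\circ$. At a local minimizer, $\|E_t\|\le Ce^{-c'\mu t}$, where $c'$ depends only on $\ell,a$.*

*Proof.* (a) By (5), (7) and A2, we have $\dot{\mathcal H}\le-c\mathcal H+CD^2$ and $c\|\Pi w\|^2-CD^2\le\mathcal H\le C\|w\|^2$.

(b) The Hessian of $\varphi$ is Lipschitz. Hence, on a ball of radius $c$ around $v$, both $\mathcal H-\mathcal H(v)$ and $|e|^2+|\nabla\varphi(\hat z)|^2$ are comparable to $\|\Pi w-v\|^2$. Apply (7).

(c) Put $d(w)=\operatorname{dist}(\Pi w,\mathcal E)$. The vector field (6) is Lipschitz and vanishes on $\mathcal E$, so $d(S_tw)\ge e^{-Ct}d(w)$. Also, $\mathcal H$ is Lipschitz on balls, uniformly in $N$. Thus (7) gives

$$
\mathcal H(w_{j+1})\le\mathcal H(w_j)-c\,d(w_j)^2+C'r_0,
$$

where $C'$ may depend on $T$ and $R$. Take $s<r/2$, and then $r_0\le s$ with $C'r_0\le cs^2/2$.

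If $d(w_j)>s$, the energy drops by at least $c\,d(w_j)^2/2$. Otherwise $\mathcal H(w_j)$ and $\mathcal H(w_{j+1})$ both lie within $C''s$ of $\mathcal H(v)$ for one $v\in\mathcal E$. Let $I$ be the union of these $|\mathcal Z|$ intervals. The Lebesgue measure of $[0,\mathcal H(w_j)]\setminus I$ is then bounded and non-increasing in $j$. For small $s$, it drops by at least $cr^2/8-|I|\ge cr^2/16$ whenever $d(w_j)>r/2$. This bounds the number of such steps. Finally, $\|w_j-\Pi w_j\|\le r_0<r/2$ for $j\ge1$.

(d) The linearized flow is (6) for the quadratic functions with Hessians $\nabla^2\varphi_i(z^*)$. Let $\mathcal H_v$ be its energy, which is a quadratic form. For $\Delta=(\xi,\eta,\zeta)$ set $Q(\Delta)=\mathcal H_v(\Pi\Delta)+\delta|\xi|^2$. By (7) and non-degeneracy,

$$
Q(E_T\Delta)\le Q(\Delta)-\delta|\xi|^2-c\int_0^T\|E_t\Delta\|^2dt.
$$

The linearized vector field has norm at most $C$. So the integrals over $[0,1]$ and $[T-1,T]$ dominate $c\|\Pi\Delta\|^2$ and $c\|E_T\Delta\|^2$ respectively, which gives (8).

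At a saddle, take $\xi=0$, $e=0$ and $\zeta$ an eigenvector of $\nabla^2\varphi(z^*)$ with negative eigenvalue. At a minimizer, (7) shows that $\mathcal H_v$ is comparable to $\|\Pi\Delta\|^2$ and that $\dot{\mathcal H}_v\le-c\mu\mathcal H_v/(k+1)$, with the constant $c$ of (7). □

## 5 CONVERGENCE ANALYSIS

### 5.1 Homogenization uniformly in the number of clients

The source paper passes from (1) to (6) following Chaudhari et al. (2018). We need a quantitative version.

**Theorem 5.1.** *Assume A1 and A2, and let $\delta\le1\le T$. Then $\|X_t(w)-X_t(w')\|\le e^{Ct}\|w-w'\|$. Moreover*

$$
\Gamma_T(w):=\|X_T(w)-S_Tw\|+\Big(\int_0^T\|\Pi X_t(w)-S_tw\|^2dt\Big)^{1/2}
$$

*satisfies, for all $r\ge0$,*

$$
\mathbb P\big(\Gamma_T(w)\ge C_T\sqrt\delta\,(1+\|w\|)+r\big)\le e^{-c_Tr^2/\theta}.\tag{9}
$$

*Proof.* Let $\Delta=(\xi,\eta,\zeta)$ be the difference of two solutions driven by $B+h$ and $B$. The terms containing $\eta$ cancel, and

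$$
\tfrac12\tfrac d{dt}\|\Delta\|^2=-|\xi-\zeta|^2-\langle\xi,\nabla f(x+\xi)-\nabla f(x)\rangle+\sqrt{2\tau\delta}\,\langle\xi,\dot h\rangle.\tag{10}
$$

Since $\ell<1$, Young's inequality gives

$$
\tfrac d{dt}\|\Delta\|^2+\tfrac\alpha2|\xi|^2\le C\|\Delta\|^2+C\theta\sum_i|\dot h_i|^2.\tag{11}
$$

This proves the first claim and shows that $\Gamma_T(w)$ is $C_T\sqrt\theta$-Lipschitz. By (4), it remains to bound its mean.

Put $b=1+\|w\|$. Let $\tilde u(t)$ be the input along $S_tw$, so that $|\tilde u|+|\dot{\tilde u}|\le C_Tb$. Let $\tilde x$ solve the first equation in (1) with input $\tilde u$, the same noise, and $\tilde x(0)=x(0)$. For fixed $t$, use (2) to compare $\tilde x$ with a stationary solution having constant input $\tilde u(t)$. This gives

$$
|\mathbb E\tilde x(t)-m(\tilde u(t))|\le e^{-\alpha t/\delta}(|x(0)|+C_Tb)+C_T\delta b .
$$

By (2), each coordinate of $\int_0^t\tilde x_i\,ds$ is $C_T\sqrt\delta$-Lipschitz. Using (4) and $\sqrt\delta|x(0)|\le b$, we obtain

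$$
\mathbb E\Big|\int_0^t(\tilde x-m(\tilde u))\,ds\Big|^2\le C_T\delta b^2.
$$

Also, (2) gives $\int_0^t|x-\tilde x|\le\alpha^{-1}\int_0^t|u-\tilde u|$. Subtract the integral forms of (6) and the last two equations of (1). Gronwall's lemma yields $\mathbb E\|\Pi X_t-S_tw\|^2\le C_T\delta b^2$ for $t\le T$.

Finally, comparison with a stationary solution having input $0$ gives $\mathbb E|x(T)|\le e^{-\alpha T/\delta}|x(0)|+C_Tb\le C_T'b$. Hence $\mathbb E\Gamma_T(w)\le C_T\sqrt\delta\,b$. □

### 5.2 Contraction and coupling rates

Recall that $1/\theta=\gamma N/\epsilon$. The following is our main result.

**Theorem 5.2.** *Assume A1 and A2. There is $\delta_0>0$ such that, for every $N\ge1$ and $\delta\le\delta_0$, the process has a unique invariant law $\pi$ and the following holds.*

*(a) If $\varphi$ has exactly one local minimizer, then $(K,\kappa)=(C/\theta,\ c)$ is admissible, and*

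$$
\operatorname{TV}(P_t(w,\cdot),\pi)\le C\theta^{-1}e^{-ct}(1+\|w-o\|^2).
$$

*(b) If $\varphi$ has at least two local minimizers, then $(e^{C/\theta},e^{-C/\theta})$ is admissible. Conversely:*

- *Every admissible pair has $\kappa\le e^{-c/\theta}\log(CK)$.*
- *For some $v\in\mathcal E$, we have $\operatorname{TV}(P_t(v,\cdot),\pi)\ge3/8$ for all $t\le e^{c/\theta}$.*
- *If $\mathcal W_d(\nu P_t,\nu'P_t)\le e^{-\kappa t}\mathcal W_d(\nu,\nu')$ for all $t,\nu,\nu'$, where $d$ is any finite lower semicontinuous cost that is positive off the diagonal, then $\kappa\le e^{-c/\theta}$.*

The last assertion covers every semimetric of the kind used in the source paper. The next result identifies when the prefactor can be removed with uniform constants.

**Theorem 5.3.** *Assume A1, A2 and $|\mathcal Z|=1$. There is $c_0>0$, depending only on $\ell$ and $a$, with the following property. For every $p\ge1$ there are $\delta_0,C,n$ such that, for all $N$ and $\delta\le\delta_0$, some metric $d$ satisfies*

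$$
\|w-w'\|\le d(w,w')\le C(1+\|w-o\|+\|w'-o\|)^n\|w-w'\|
$$

*and*

$$
\mathcal W_{d^p}(\nu P_t,\nu'P_t)^{1/p}\le e^{-c_0\mu t}\,\mathcal W_{d^p}(\nu,\nu')^{1/p}\qquad\text{for all }t,\nu,\nu'.
$$

*If $|\mathcal Z|\ge2$, no such metrics exist with $C$, $n$ and a positive rate independent of $\delta$.*

Finally we return to the source paper's class of losses.

**Theorem 5.4.** *Drop A1 and A2, take $o=0$, and suppose every $F_i$ is dissipative with constant $L_0$. For all $L,L_0,\gamma,\gamma_1,\beta,M$ and $\delta_1>0$ there is $C$, depending only on these numbers, such that $(e^{C/\theta},e^{-C/\theta})$ is admissible for every $N$ and every $\delta\le\delta_1$.*

The three proofs are in the Appendix. Theorem 5.2(b) and Proposition 6.1, applied to identical double-well losses, show that the order $N/\epsilon$ of the exponent in Theorem 5.4 is optimal.

## 6 EXAMPLES

### 6.1 Low noise

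At low noise, the alternative in Theorem 5.2 is decided by the global training loss $\bar f=N^{-1}\sum_if_i$.

**Proposition 6.1.** *Assume A1. Suppose the $\nabla^2f_i$ are $L_2$-Lipschitz and $\bar f$ is dissipative with non-degenerate critical points. For $\tau$ below a threshold depending only on $\bar f,\ell,L_2$, Assumption A2 holds, and $\varphi$ has the same numbers of critical points and of local minimizers as $\bar f$.*

*Proof.* Each $\pi_{i,u}$ has total variance at most $\tau M/\alpha$. By (3) and Lemma 3.1, the gradient and Hessian of $\varphi-\bar f$ therefore tend uniformly to zero as $\tau\to0$. Apply the inverse function theorem near the finitely many critical points of $\bar f$. Away from them, $|\nabla\bar f(z)|\ge c(1+|z|)$, and this bound persists for $\varphi$. Since $\varphi$ is dissipative, it is bounded below. □

For example, a slightly tilted Mexican hat in the plane has one local minimizer and two other critical points. Theorem 5.2(a) applies to it, although no Polyak–Łojasiewicz inequality holds.

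### 6.2 High noise

**Proposition 6.2.** *Assume A1. Let $f_i(x)=\frac12x\cdot H_ix+b_i\cdot x+r_i(x)$, where $\|H_i\|\le\ell$, $\bar H\succeq hI\succ0$ and $\sup r_i-\inf r_i\le\omega$. If $\tau>\omega/\log(1+h)$, then Theorem 5.3 applies with $\mu=e^{-\omega/\tau}(1+h)-1$.*

*Proof.* The density of $\pi_{i,u}$ relative to the Gaussian obtained by omitting $r_i$ is at most $e^{\omega/\tau}$. Hence $\nabla m_i\preceq e^{\omega/\tau}(I+H_i)^{-1}$. Inverting and averaging gives $\nabla^2\varphi\succeq\mu I$. □

Here the $b_i$ are arbitrary, some clients may be concave, and $\bar f$ may have many local minima.

### 6.3 Sharpness of the parameter condition

**Proposition 6.3.** *If $L^2>\gamma\min\{\gamma,\gamma_1\}$, there are $L$-smooth quadratic losses with strongly convex average for which no pair is admissible when $\epsilon$ is small.*

*Proof.* Take $M=1$. For quadratic losses, the difference of the means of two solutions solves a linear equation. Since $\rho(w,w')\ge\|w-w'\|$, it suffices to find a growing mode.

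If $\ell>1$, take two losses $f_i=-\ell x^2/2$ and three losses $f_i=\ell x^2/2$. The difference between the first two clients obeys $\delta\dot\xi=(\ell-1)\xi-\eta$, $\dot\eta=a\xi$. This system has positive trace.

If $\ell^2>a$, take two losses with second derivatives $h\pm(\ell-h)$, where $h>0$ is small. Passing to their mean and half-difference shows that a mode $e^{st}$ with $s>0$ exists when

$$
\Big(\delta s+h+\frac{s(s+a)}{s^2+s+a}\Big)\Big(\delta s+h+1+\frac as\Big)=(\ell-h)^2 .
$$

At $\delta=h=0$, the left side tends to $a<\ell^2$ as $s\downarrow0$. So it is below the right side at some fixed $s>0$ for all small $\delta,h$. For $\delta>0$ it tends to infinity with $s$, so there is a positive root. □

## REFERENCES

Anonymous. A stochastic gradient Langevin dynamics algorithm for noise intrinsic federated learning. Manuscript under double-blind review, n.d.

R. Bauerschmidt, T. Bodineau, and B. Dagallier. A criterion on the free energy for log-Sobolev inequalities in mean-field particle systems. arXiv:2503.24372, 2025.

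V. Bogachev. *Gaussian Measures*. AMS, 1998.

M. Burger, M. Ehrhardt, L. Kuger, and L. Weigand. Analysis of primal-dual Langevin algorithms. arXiv:2405.18098, 2024.

P. Chaudhari, A. Oberman, S. Osher, S. Soatto, and G. Carlier. Deep relaxation: partial differential equations for optimizing deep neural networks. *Res. Math. Sci.*, 5, 2018.

A. Eberle, A. Guillin, and R. Zimmer. Couplings and quantitative contraction rates for Langevin dynamics. *Ann. Probab.*, 47, 2019.

A. Guillin and F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations*, 253, 2012.

M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

M. Hong, Z.-Q. Luo, and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.*, 26, 2016.

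X. Huang, E. Kopfer, P. Monmarché, and P. Ren. Uniform hypercontractivity and log-Sobolev inequality and applications for non-equilibrium kinetic system. arXiv:2507.02518, 2025.

C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

J. Jonasson. The mixing time of mean-field Gibbs-Ornstein-Uhlenbeck processes. arXiv:2610.08103, 2026.

D. Levin, M. Luczak, and Y. Peres. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. *Probab. Theory Related Fields*, 146, 2010.

P. Monmarché. Long-time propagation of chaos and exit times for metastable mean-field particle systems. arXiv:2503.00157, 2025a.

P. Monmarché. Free energy Wasserstein gradient flow and their particle counterparts: toy model, (degenerate) PL inequalities and exit times. arXiv:2510.16506, 2025b.

P. Monmarché. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773, 2026.

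A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. Tzikas, L. Romao, M. Pilanci, A. Abate, and M. Kochenderfer. Distributed Markov chain Monte Carlo sampling based on the alternating direction method of multipliers. arXiv:2401.15838, 2024.

X. Zhang, M. Hong, S. Dhople, W. Yin, and Y. Liu. FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data. arXiv:2005.11418, 2020.

## 7 APPENDIX

### 7.1 Smoothing and Lyapunov estimates

This subsection applies under A1–A2 with $\delta\le1$. It also applies in the setting of Theorem 5.4, with the constants allowed there.

Let $V=1+\|w\|^2$, and write $\|\nu\|_U=\int U\,d|\nu|$ for a weight $U$. The generator $\mathcal L$ of (1) satisfies

$$
\mathcal LV=-2|x-z|^2-2\langle x,\nabla f(x)\rangle+2\tau M.\tag{12}
$$

In both settings this is at most $CV$. The quadratic variation of $V(X_t)$ has density $8\tau\theta|x|^2\le8\tau V$. Hence $P_tV^j\le e^{Ct}V^j$ for $j=1,2$.

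We use the following standard inequalities (Tsybakov, 2009):

$$
\operatorname{TV}\le\sqrt{\operatorname{KL}/2},\qquad\operatorname{TV}\le1-\tfrac12e^{-\operatorname{KL}},\qquad\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\le\operatorname{KL}.
$$

We also use the implication

$$
\|P_t(w,\cdot)-P_t(w',\cdot)\|_U\le q\,(U(w)+U(w'))\ \ \forall w,w'\ \Longrightarrow\ \|(\nu-\nu')P_t\|_U\le q\|\nu-\nu'\|_U.\tag{13}
$$

It follows by integrating against the normalized product of the positive and negative parts of $\nu-\nu'$.

The next lemma uses coupling by change of measure, as in Guillin & Wang (2012).

**Lemma 7.1.** $\operatorname{KL}(P_1(w,\cdot)\,\|\,P_1(w',\cdot))\le C\|w-w'\|^2/\theta$.

*Proof.* We construct a deterministic path $\Delta=(\xi,\eta,\zeta)$ from $w'-w$ to $0$ on $[0,1]$ that obeys the last two equations of (1). Start with $\xi(t)=(1-t/\min\{\delta,1\})_+\xi(0)$.

With $\xi$ as control, the linear system for $(\eta,\zeta)$ splits orthogonally into two parts. One is $\frac d{dt}(\eta_i-\bar\eta)=a(\xi_i-\bar\xi)$. The other governs $(\bar\eta,\zeta)$, and its Kalman matrix has columns $(a,1)$ and $(-a,a-1)$, with determinant $a^2$. Both parts are controllable with constants independent of $N$. We can therefore add to $\xi$ a control that vanishes at $0$ and $1$, has $C^1$ norm at most $C\|w-w'\|$, and brings $(\eta,\zeta)$ to zero. Then

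$$
\int_0^1(\delta^2|\dot\xi|^2+|\xi|^2+|\eta|^2+|\zeta|^2)\,dt\le C\|w-w'\|^2 .
$$

The process $X(w)+\Delta$ starts at $w'$ and equals $X(w)$ at time $1$. It solves (1) with noise $B+h$, where

$$
\dot h=(2\tau\delta)^{-1/2}\big[\delta\dot\xi+\nabla f(x+\xi)-\nabla f(x)+\xi-\zeta+\eta\big].
$$

This shift is adapted, and $\sum_i\int|\dot h_i|^2\le C\|w-w'\|^2/\theta$ surely. Girsanov's theorem gives the claim. □

**Lemma 7.2.** *Suppose $\|(\nu-\nu')P_t\|_V\le K_0e^{-\kappa t}\|\nu-\nu'\|_V$ for all $t,\nu,\nu'$, with $\kappa\le1$. Let $\Lambda\ge1$ bound the Lipschitz constant of $X_t(\cdot)$ for $t\le1$. Then $(C(K_0\theta^{-1/2}+\Lambda),\kappa)$ is admissible.*

*Proof.* Cauchy–Schwarz gives

$$
\|\nu-\nu'\|_V^2\le2\big(\nu(V^2)+\nu'(V^2)\big)\int(\sqrt{d\nu}-\sqrt{d\nu'})^2 .
$$

The last integral is at most $\min\{2,\operatorname{KL}\}$. So Lemma 7.1 yields $\|P_1(w,\cdot)-P_1(w',\cdot)\|_V\le C\theta^{-1/2}\rho(w,w')$. Since $\mathcal W_\rho(\nu,\nu')\le\|\nu-\nu'\|_V$, this handles point masses for $t\ge1$.

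For $t\le1$, we have $\mathbb E\rho(X_t(w),X_t(w'))\le C\Lambda\rho(w,w')$. General initial laws follow by convexity of the transport cost. □

The following is the argument of Hairer & Mattingly (2011), with constants tracked.

**Lemma 7.3.** *Suppose $P_TV\le V/2+C_0$ for constants $T,C_0\ge1$. Then $(e^{C/\theta},e^{-C/\theta})$ is admissible. There is a unique invariant law $\pi$, and $\pi(V)\le2C_0$.*

*Proof.* By Lemma 7.1 there is $\chi=e^{-C/\theta}$ such that $\operatorname{TV}(P_T(w,\cdot),P_T(w',\cdot))\le1-\chi$ whenever $V(w)+V(w')\le8C_0$. Let $U=1+\chi V/(2C_0)$ and write $U(w)+U(w')=2+s$.

If $s\le4\chi$, then $\|P_T(w,\cdot)-P_T(w',\cdot)\|_U\le2-\chi+s/2$. If $s>4\chi$, this norm is at most $2+\chi+s/2$. Both bounds are at most $(1-\chi/6)(2+s)$.

By (13), $P_T$ contracts the $U$-distance between laws by the factor $1-\chi/6$. The fixed point theorem gives $\pi$ and convergence to it from every point, and the drift inequality gives $\pi(V)\le2C_0$. Finally apply Lemma 7.2, where (10) allows $\Lambda=e^{\ell/\delta}\le e^{\ell/\theta}$. □

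*Proof of Theorem 5.4.* Dissipativity on the unit sphere and smoothness give $|\nabla f_i(0)|\le C$. By (12), $\mathcal LV\le-c(|x|^2+|z|^2)+C$. Also

$$
\begin{aligned}
\mathcal L(\delta\langle x,y\rangle)&=-\langle\nabla f(x)+x-z+y,y\rangle+a\delta\langle x,x-z\rangle\\
&\le-\tfrac12|y|^2+C(1+|x|^2+|z|^2).
\end{aligned}
$$

For a small constant $s>0$, the function $\tilde V=V+s\delta\langle x,y\rangle$ is comparable to $V$ and satisfies $\mathcal L\tilde V\le-c\tilde V+C$. Lemma 7.3 applies with a large constant $T$. □

### 7.2 Coupling two processes near an equilibrium

From now on assume A1, A2 and $\delta\le1$. The next lemma homogenizes the *difference* of two solutions, with an error proportional to their initial distance.

**Lemma 7.4.** *There are $C_1,c_1>0$, depending only on $\ell,a$, with the following property. For each $T\ge1$ there are $r_T,\delta_T,c_T>0$ such that, if $\delta\le\delta_T$, $v\in\mathcal E$ and $w,w'\in\mathbb B(v,r_T)$, then*

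$$
\mathbb P\big(\|X_T(w')-X_T(w)-E_T(w'-w)\|>C_1e^{-c_1T}\|w'-w\|\big)\le e^{-c_T/\theta}.
$$

*Proof.* Let $z^*$ and $u_i^*$ be the values of $z$ and $u_i$ at $v$, and put $G_i=\nabla m_i(u_i^*)$. Fix $w\in\mathbb B(v,1)$.

For $t>0$, each $x_i(t)$ has a density by Girsanov's theorem. By Rademacher's theorem, $A_i(t)=I+\nabla^2f_i(x_i(t))$ therefore exists almost surely for almost every $t$. Set it equal to $I$ elsewhere. Dominated convergence and Gronwall's lemma show that $X_T$ is almost surely differentiable at $w$. Its derivative $J(w)$ is the time-$T$ solution map of

$$
\delta\dot\xi_i=-A_i\xi_i+\zeta-\eta_i,\qquad\dot\eta_i=a(\xi_i-\zeta),\qquad\dot\zeta=\bar\xi+\bar\eta-\zeta.\tag{14}
$$

The map $E_T$ is obtained by replacing the first equation by $\xi_i=G_i(\zeta-\eta_i)$ and keeping only $(\eta,\zeta)$.

Define matrices $R_i$ by $\delta\dot R_i=I-A_iR_i$ and $R_i(0)=0$, so that $\|R_i\|\le1/\alpha$. Put

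$$
b_i=\sup_{t\le T}\Big\|\int_0^t(R_i-G_i)\,ds\Big\|\le C_T .
$$

**Step 1: a pathwise bound.** We show that

$$
\|J(w)-E_T\|\le C'e^{-c_1T}+C_T(\sqrt\delta+|b|),\tag{15}
$$

where $C'$ and $c_1$ depend only on $\ell,a$.

Suppose $\delta\dot\xi_i=-A_i\xi_i+\omega$ for a $C^1$ input $\omega$. Then $\xi_i-R_i\omega$ solves the same equation with input $-\delta R_i\dot\omega$. Integrating its exponential bound, and integrating $(R_i-G_i)\omega$ by parts, gives

$$
\sup_{t\le T}\Big|\int_0^t(\xi_i-G_i\omega)\,ds\Big|\le C\delta|\xi_i(0)|+C(\delta+b_i)\Big(|\omega(0)|+\int_0^T|\dot\omega|\,ds\Big).\tag{16}
$$

Take a solution of (14) with initial norm $1$. Let $(\eta^*,\zeta^*)$ be the averaged solution with the same initial $(\eta,\zeta)$. As in (11), $\sup_t\|\Delta\|^2+\int_0^T|\xi|^2\le C_T$.

Apply (16) with $\omega=\zeta-\eta_i$. By Cauchy–Schwarz, the average over $i$ of the right side is at most $C_T(\sqrt\delta+|b|)$. Gronwall's lemma in the norm $|\zeta|+N^{-1}\sum_i|\eta_i|$ then gives

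$$
\sup_{t\le T}|\zeta-\zeta^*|\le C_T(\sqrt\delta+|b|).
$$

To estimate the other coordinates in $\|\cdot\|$, regard $\zeta$ as a given input. Split $(\xi_i,\eta_i)$ into a free part, with zero input, and a forced part, with zero initial value. Split $\eta_i^*$ likewise, with input $\zeta^*$. The free part satisfies

$$
\tfrac d{dt}(\delta|\xi_i|^2+|\eta_i|^2/a)\le-2\alpha|\xi_i|^2,\qquad\tfrac d{dt}(\delta\xi_i\cdot\eta_i)\le-\tfrac12|\eta_i|^2+(2+a)|\xi_i|^2 .
$$

Adding a small multiple of the second inequality to the first shows that it decays by a factor $C'e^{-c_1t}$. The free averaged part solves $\dot\eta_i^*=-aG_i\eta_i^*$ and also decays.

For the forced part, the same energy gives $|\eta_i|\le C_T$ for every $i$, and hence $|\xi_i|\le C_T$. Its $\xi$ component thus contributes $C_T\sqrt\delta$ to the norm. By (16) and Gronwall's lemma, the forced parts of $\eta_i$ and $\eta_i^*$ differ by at most $C_T(\delta+b_i+\sup|\zeta-\zeta^*|)$. Squaring and averaging proves (15).

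**Step 2: one client with frozen input.** Fix the input at $u_i^*$ and measure time in units of $\delta$. For an integer $n\ge3$, let $Y=\|n^{-2}\int_0^{n^2}R_i\,ds-G_i\|$. We claim that, from the initial point $x$,

$$
\mathbb E_xY\le Cn^{-1/2}(1+|x-z^*|).\tag{17}
$$

A linear shift over unit time, as in Lemma 7.1, shows that the transition law is Lipschitz in total variation in its starting point. Together with (2), this gives

$$
\operatorname{TV}(\operatorname{Law}x_i(s),\pi_{i,u_i^*})\le Ce^{-\alpha s}(1+|x-z^*|).\tag{18}
$$

Let $R^n(s)$ solve the equation for $R_i$ started from zero at time $s-n$. It depends only on the path over $[s-n,s]$, and $\|R_i(s)-R^n(s)\|\le Ce^{-\alpha n}$.

To find its stationary mean, start from $\pi_{i,u_i^*}$ and run with a constant input $u$. By (2), the $W_1$ distance between $\pi_{i,u}$ and $\pi_{i,u_i^*}$ is at most $|u-u_i^*|/\alpha$. Hence

$$
|\mathbb Ex_i^u(n)-m_i(u)|\le e^{-\alpha n}|u-u_i^*|/\alpha .
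$$

Differentiating at $u_i^*$ gives $\|\mathbb ER^n-G_i\|\le e^{-\alpha n}/\alpha$ in stationarity. By (18), the stationary covariances of entries of $R^n(s)$ and $R^n(s')$ are at most $Ce^{-\alpha(|s-s'|-n)_+}$. So their averages over $[2n,n^2]$ have variance at most $C/n$.

In $Y$, discarding $[0,2n]$ and replacing $R_i$ by $R^n$ costs $C/n$. Replacing the path after time $n$ by a stationary one costs $Ce^{-\alpha n}(1+|x-z^*|)$. This proves (17).

**Step 3: all clients with frozen inputs.** The clients are now independent. Cut $[0,T]$ into $m=\lfloor T/(\delta n^2)\rfloor$ complete blocks, starting at the times $t_j=j\delta n^2$, and a remainder. Let $Y_{ij}$ be the variable of Step 2 for client $i$ and block $j$, with $R_i$ restarted from zero. Each restart changes the integral by at most $C\delta$. Therefore

$$
b_i\le\frac Tm\sum_jY_{ij}+C_T(n^{-2}+\delta n^2).
$$

Order the bounded variables $Y_{ij}$ by block and then by client. By (17) and Azuma's inequality, outside an event of probability $e^{-cNm/n}$,

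$$
\frac1{Nm}\sum_{i,j}Y_{ij}\le Cn^{-1/2}(1+\Xi),\qquad\text{where }\ \Xi=\frac1{Nm}\sum_{i,j}|x_i(t_j)-z^*|.
$$

By (2), $\mathbb E\Xi\le C+C|x(0)-z^*|/m$. Since $|x(0)|\le\delta^{-1/2}$, this is at most $C$ once $\delta$ is small in terms of $n$. By (2) and Cauchy–Schwarz, a shift $h$ changes the $x_i(t_j)$ by amounts whose squares sum over $j$ to at most $C\int|\dot h_i|^2$. So $\Xi$ is $C(Nm)^{-1/2}$-Lipschitz, and (4) gives $\Xi\le C$ outside an event of probability $e^{-cNm}$.

Off these two events, $|b|^2\le C_T(n^{-1/2}+\delta n^2)$. Given $\chi>0$, choose $n$ large and then $\delta$ small. With frozen inputs we obtain

$$
\mathbb P_{\rm frozen}(|b|>\chi)\le2e^{-c'/\theta},\tag{19}
$$

where $c'$ depends on $T$ and $\chi$ but is uniform over $w\in\mathbb B(v,1)$.

**Step 4: restoring the interaction.** The true process $x$ solves the frozen equations with noise $B+h$, where $\dot h=(2\tau\delta)^{-1/2}(u-u^*)$. Stop this shift when $\int_0^t|u-u^*|^2$ reaches $\tau c'$. Then $\sum_i\int|\dot h_i|^2\le c'/(2\theta)$, so the Girsanov density has second moment at most $e^{c'/(2\theta)}$. By Cauchy–Schwarz and (19),

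$$
\mathbb P\Big(|b|>\chi,\ \int_0^T|u-u^*|^2<\tau c'\Big)\le\sqrt2\,e^{-c'/(4\theta)} .
$$

Moreover, $(\int_0^T|u-u^*|^2)^{1/2}\le C\Gamma_T(w)+C_T\|w-v\|$. For small $r_T$ and $\delta_T$, (9) shows that the integral reaches $\tau c'$ with probability at most $e^{-c_T/\theta}$.

Take $\chi$ and $\delta_T$ small enough in (15). Then, for each $w\in\mathbb B(v,r_T)$, the bound $\|J(w)-E_T\|\le(C'+1)e^{-c_1T}$ fails with probability at most $e^{-c_T/\theta}$.

Finally, $X_T$ is Lipschitz, so Fubini's theorem gives, almost surely,

$$
X_T(w')-X_T(w)=\int_0^1J(w+s(w'-w))(w'-w)\,ds .
$$

We always have $\|J-E_T\|\le C_T$. By Markov's inequality, the values of $s$ at which the preceding bound fails contribute more than $e^{-c_1T}\|w'-w\|$ to the error with probability at most $C_Te^{-c_T/\theta}$. Decreasing $c_T$ and $\delta_T$ absorbs the prefactor. □

### 7.3 Proof of Theorem 5.2

Take $T$ large and then $\delta_0$ small. Corollary 4.2(a) and (9) give

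$$
\|X_T(w)\|\le\tfrac14\|w\|+CD+C_T\sqrt\delta+Z,\qquad Z\ge0,\quad\mathbb P(Z>s)\le e^{-c_Ts^2/\theta}.\tag{20}
$$

Hence $P_TV\le V/2+C_0$ and $\sup_tP_tV\le CV$. Lemma 7.3 gives the invariant law and the admissible pair in (b).

**The converse statements in (b).** Let $v_1,v_2\in\mathcal E$ correspond to distinct local minimizers. By Corollary 4.2(b), we can choose constants $r\le1$ and $T$ such that the balls $\mathbb B_j=\mathbb B(v_j,r)$ are at least $r$ apart and $S_T\mathbb B_j\subset\mathbb B(v_j,r/2)$. By (9),

$$
P_T(w,\mathbb B_j)\ge1-\chi\quad\text{for }w\in\mathbb B_j,\qquad\chi=e^{-c/\theta}.
$$

For $n=\lfloor1/(8\chi)\rfloor$, this gives $P_{nT}(v_j,\mathbb B_j)\ge7/8$. Every coupling of these two laws puts mass at least $3/4$ on $\mathbb B_1\times\mathbb B_2$. An admissible pair therefore satisfies $3r/4\le CKe^{-\kappa nT}$, which is the first assertion.

The two laws are at least $3/4$ apart in total variation, so one of them is at least $3/8$ from $\pi$. Distance to $\pi$ is non-increasing in time, which gives the second assertion.

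For the third, let $d_*>0$ be the minimum of $d$ on the compact set $\mathbb B_1\times\mathbb B_2$. Starting from a minimizing pair gives $(1-2\chi)d_*\le e^{-\kappa T}d_*$, so $\kappa\le C\chi$.

**Proof of (a).** By Corollary 4.2(d), we can fix $T$ so large that (20) holds together with the following two properties.

- At $o$, we have $\|E_T\|+C_1e^{-c_1T}\le1/2$.
- At each saddle, we have $Q(E_T\Delta+\Delta')\le Q(\Delta)-c\|\Delta\|^2$ whenever $\|\Delta'\|\le C_1e^{-c_1T}\|\Delta\|$.

For the second property, note that $\Delta'$ changes $Q$ by at most $C\|\Delta'\|(\|E_T\Delta\|+\|\Delta'\|)$, while the constant in (8) does not depend on $T$.

Choose $r\le r_T/2$ so small that $S_T\mathbb B(v,r)$ is more than $r$ away from $\mathbb B(v',r)$ for distinct $v,v'\in\mathcal E$. Choose $R\ge1$ such that the term $CD+C_T\sqrt\delta$ in (20) is at most $R/4$. Take $r_0\le r$ and $n_0$ from Corollary 4.2(c).

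*Step 1: leaving a saddle.* We adapt the two-trajectory idea of Jin et al. (2017). Let $v$ be a saddle equilibrium and let $m=\lceil C_2\log(1/\theta)\rceil$. Let $\mathcal S(w)$ be the event that $X_{jT}(w)\in\mathbb B(v,r)$ for all $1\le j\le m$. We claim that, for a large constant $C_2$,

$$
\mathbb P(\mathcal S(w))\le C\theta\qquad\text{for }w\in\mathbb B(v,r).\tag{21}
$$

Put $w_j=w+j\theta^3\Delta^\circ$ for $1\le j\le\lfloor1/\theta\rfloor$. These points lie in $\mathbb B(v,2r)$, and $Q(w_j-w_{j'})\le-c\theta^6$ for $j\ne j'$.

Suppose both $\mathcal S(w_j)$ and $\mathcal S(w_{j'})$ occur. Apply Lemma 7.4 conditionally at each step. Outside an event of probability $me^{-c/\theta}$, the value of $-Q$ at the difference of the two trajectories grows by a factor at least $1+c$ per step. For large $C_2$, this is incompatible with both ending in $\mathbb B(v,r)$. Thus $\mathbb P(\mathcal S(w_j)\cap\mathcal S(w_{j'}))\le me^{-c/\theta}$. Bonferroni's inequality gives

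$$
\sum_j\mathbb P(\mathcal S(w_j))\le1+\theta^{-2}me^{-c/\theta}\le2 .
$$

These events depend only on the trajectories from time $1$ onward. Since $\|w_j-w\|\le\theta^2$, Lemma 7.1 gives $|\mathbb P(\mathcal S(w_j))-\mathbb P(\mathcal S(w))|\le C\theta^{3/2}$. Averaging over $j$ proves (21).

*Step 2: coupling from a bounded set.* Let $w,w'\in\mathbb B(0,R)$, and observe both trajectories at multiples of $T$ for $n=\lceil C_3\log(1/\theta)\rceil$ steps. By (9), (20), (21) and Lemma 7.4, all of the following hold outside an event of probability $Cn\theta$.

1. Both sequences remain in $\mathbb B(0,R)$, and each step is within $r_0$ of the image under $S_T$.
2. Neither sequence has $m+1$ consecutive terms in one saddle ball $\mathbb B(v,r)$.
3. Every step that begins with both points in $\mathbb B(o,r)$ at least halves their distance.

Each sequence then has at most $n_0$ terms outside the equilibrium balls, and it cannot pass directly from one ball to another. It therefore has at most $(n_0+1)(m+1)$ terms outside $\mathbb B(o,r)$. Any step multiplies the distance by at most $C_T$. Hence

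$$
\|X_{nT}(w)-X_{nT}(w')\|\le2R\,(2C_T)^{2(n_0+1)(m+1)}\,2^{-n}\le\theta
$$

for a large constant $C_3$. Lemma 7.1 now gives

$$
\operatorname{TV}\big(P_{(n+1)T}(w,\cdot),P_{(n+1)T}(w',\cdot)\big)\le Cn\theta+C\sqrt\theta\le C\sqrt\theta.\tag{22}
$$

*Step 3: arbitrary initial points.* Iterating (20) gives $\|X_{jT}(w)\|\le4^{-j}\|w\|+R/3+Z_j$ with $\|Z_j\|_{L^4}\le C\sqrt\theta$. Let $t_*=(2n+1)T$. Since $4^{-n}\le\theta$,

$$
\mathbb P(\|X_{nT}(w)\|>R)\le C\sqrt\theta\,V(w),\qquad(P_{t_*}V^2(w))^{1/2}\le C(1+\theta^2V(w)).
$$

By the first bound and (22), the total variation distance at time $t_*$ is at most $\min\{1,C\sqrt\theta(V(w)+V(w'))\}$. By the second bound and Cauchy–Schwarz,

$$
\|P_{t_*}(w,\cdot)-P_{t_*}(w',\cdot)\|_V\le C\theta^{1/4}(V(w)+V(w'))\le\theta^{1/5}(V(w)+V(w')).
$$

Since $t_*\le C\log(1/\theta)$, (13) and $\sup_tP_tV\le CV$ give

$$
\|(\nu-\nu')P_t\|_V\le C\theta^{-1/5}e^{-ct}\|\nu-\nu'\|_V .
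$$

Taking $\nu'=\pi$ gives the total variation bound. Lemma 7.2 with $\Lambda=C$ gives the admissible pair. □

### 7.4 Proof of Theorem 5.3

Here $D=0$. Choose $c_0$ with $3c_0\le c_1$ and $\|E_t\|\le Ce^{-3c_0\mu t}$. Fix $T$ so large that (20) holds and

$$
\|E_T\|+C_1e^{-c_1T}\le q/4,\qquad\text{where }\ q=e^{-2c_0\mu T}.
$$

Let $r=r_T$, and let $\Lambda=e^{CT}$ be the Lipschitz bound of Theorem 5.1. Choose $n$ with $\Lambda2^{-n}\le q/2$. Write

$$
\Delta_t=X_t(w)-X_t(w'),\qquad s_t=\|X_t(w)\|+\|X_t(w')\|,\qquad U_t=1+(2s_t/r)^n .
$$

For small $\delta_0$, (20) gives $\|s_T\|_{L^{np}}\le s_0/4+r/8$. Hence $\|U_T-1\|_{L^p}\le2^{-n}U_0$.

If $s_0>r$, then $U_0\ge2^n$, so $\|\Delta_T\|\le\Lambda\|\Delta_0\|\le\frac q2\|\Delta_0\|U_0$. If $s_0\le r$, Lemma 7.4 gives, for small $\delta_0$,

$$
(\mathbb E\|\Delta_T\|^p)^{1/p}\le\big(q/4+\Lambda e^{-c_T/(p\theta)}\big)\|\Delta_0\|\le\tfrac q2\|\Delta_0\|.
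$$

In both cases,

$$
\big(\mathbb E(\|\Delta_T\|U_T)^p\big)^{1/p}\le\tfrac q2\|\Delta_0\|U_0+\Lambda2^{-n}\|\Delta_0\|U_0\le q\|\Delta_0\|U_0 .\tag{23}
$$

Define

$$
d(w,w')=\Big(\mathbb E\sup_{t\ge0}e^{pc_0\mu t}\|\Delta_t\|^p\Big)^{1/p}.
$$

Iterating (23) gives

$$
\|\Delta_0\|\le d(w,w')\le\Lambda\sum_{j\ge0}e^{c_0\mu(j+1)T}q^j\|\Delta_0\|U_0\le C\|\Delta_0\|U_0 .
$$

Minkowski's inequality shows that $d$ is a metric. By the Markov property,

$$
\mathbb E\,d(X_t(w),X_t(w'))^p\le e^{-pc_0\mu t}d(w,w')^p .
$$

Integrating over couplings of $\nu$ and $\nu'$ proves the contraction.

For the converse, fix the losses and take distinct $v,v'\in\mathcal E$. Such metrics would bound the $W_1$ distance between $P_t(v,\cdot)$ and $P_t(v',\cdot)$ by $Ce^{-\kappa t}$, uniformly in small $\delta$. By (9), this distance tends to $\|v-v'\|>0$ as $\delta\to0$, for each fixed $t\ge1$. Taking $t$ large gives a contradiction. □
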